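\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\X}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\C}{\mathbf C}
\newcommand{\G}{\mathbf G}
\newcommand{\M}{\mathbf M}
\newcommand{\T}{\mathbf T}
\newcommand{\V}{\mathbf V}
\newcommand{\W}{\mathbf W}
\newcommand{\Z}{\mathbf Z}
\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\e}{\mathbf e}
\newcommand{\q}{\mathbf q}
\newcommand{\seta}{\boldsymbol\eta}
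\newcommand{\hC}{\widehat{\mathbf C}}
\newcommand{\hT}{\widehat{\mathbf T}}
\newcommand{\tS}{\widetilde S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\regret}{\mathrm{regret}_D^\psi}

\title{A Short Proof of the Regret Bounds for Learning from Noisy Labels
with Non-decomposable Performance Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Agarwal (2024) proved regret bounds for two algorithms that learn
multiclass classifiers from noisy labels: a Frank-Wolfe method for monotonic
convex performance measures, and a bisection method for ratio-of-linear ones.
Their argument adapts the noise-free analysis of Narasimhan et al.\ (2015), which
in turn draws on VC theory and on a convergence theorem for approximate
Frank-Wolfe. In this paper, we give a short proof from first principles. We measure
all estimation errors in the entrywise $1$-norm. One inequality then accounts for
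both noise corrections, whether the noise matrix is known or estimated, and one
counting argument controls the sampling error of every iterate. The proof also
sharpens the bounds. With $n$ classes, it removes a factor $n^3$ from the sampling
term for Frank-Wolfe and a factor $n$ from that for bisection.
\end{abstract}

\section{INTRODUCTION}

Classifiers are often judged by a nonlinear function of their confusion matrix, and
often trained on labels that have been corrupted. \citet{ZA24} treated these two
difficulties together under the class-conditional noise (CCN) model. They introduced
noise-corrected Frank-Wolfe (NCFW) and bisection (NCBS) algorithms. Their main
result bounds the regret of these algorithms on the clean distribution, with a known
noise matrix (their Theorems 14 and 15) and with an estimated one (their Theorems 16
and 17).

Most of the proof of that result lies outside their paper. Four lemmas convert noisy
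estimation errors into clean ones, and the outcome is inserted into four results of
\citet{NRSA15}. The proofs of those results are needed as well as their statements,
because the corrected estimates need not be probability vectors or confusion
matrices. Here we analyze the same algorithms directly, and use no result from
learning theory or on the convergence of optimization methods.
Table~\ref{tab:position} compares the two routes.

\begin{table}[t]
\centering
\small
\caption{Ingredients of the Earlier Proof and of This One (NRSA is \citealp{NRSA15})}
\label{tab:position}
\vspace{4pt}
\begin{tabular}{p{2.7cm}p{6.6cm}p{5.4cm}}
\hline
\textbf{Step} & \textbf{\citet{ZA24}} & \textbf{This paper}\\
\hline
Noise correction & Four lemmas, with conversions between matrix norms
 & One inequality, Eq.~\eqref{eq:noise}\\
Sampling error & NRSA Lemma 15 (a VC-dimension bound and the VC inequality, entry by entry)
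 & A direct count and one exponential moment, for the whole matrix\\
Frank-Wolfe & NRSA Lemma 14 and Theorem 16, resting on \citet{J13}
 & Lemma~\ref{lem:ops} and a telescoping sum\\
Bisection & NRSA Lemma 14 and Theorem 17
 & Lemma~\ref{lem:ops}, at the last passed and last failed test\\
\hline
\end{tabular}
\end{table}

The paper makes two contributions:
\begin{itemize}
\item \textbf{Proof:} All four theorems are derived from two short lemmas and one
deterministic calculation per algorithm. Appendix~\ref{app:proofs} contains the
entire argument.
\item \textbf{Bounds:} The constants are explicit, and the powers of $n$ caused by
changing norms disappear. The guarantees hold on one event for all iteration counts
and all estimates of the noise matrix, including estimates computed from the training
sample.
\end{itemize}

\subsection{Related Work}

\textbf{Analyses of Frank-Wolfe and bisection over confusion matrices.}
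The closest works are \citet{ZA24} and \citet{NRSA15}; see also \citet{RNA15} and the
extended treatment in \citet{N22}. We keep their division of the regret into class
probability error, sampling error and optimization error. Part (a) of our
Lemma~\ref{lem:ops} is the noisy counterpart of their plug-in guarantee. Later
Frank-Wolfe analyses for black-box measures \citep{H21} and multi-label measures
\citep{S24} follow the same framework.

\textbf{Other algorithms for non-decomposable performance measures.}
\citet{KWD26} obtain population regret bounds from online algorithms, and
\citet{DV26} studies threshold estimation for binary ratio-of-linear measures. Both
concern different algorithms with clean labels, so they do not give the bounds
considered here.

\textbf{Sources of the techniques.}
The individual devices in our proof are known; our contribution is to combine them
in a norm in which no intermediate results are needed. Correction by the inverse
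noise matrix appears in \citet{NDRT13}, \citet{P17} and \citet{RW18}. Our count of
labelings is a variant of the minimum-norm compression scheme of \citet{DS14}.
The ghost sample goes back to \citet{VC71}, the exponential moment bound for a finite
class is as in \citet{M00}, and bounding a $1$-norm through sign patterns is as in
\citet{W03}. The Frank-Wolfe recursion is the classical one \citep{FW56,J13}, and
its tolerance of inexact gradients is known \citep{FG16}. Linearizing the test on a
ratio is standard in fractional programming \citep{D67}.

\subsection{Organization and Notation}

\textbf{Organization.}
Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:convex}
and~\ref{sec:ratio} recall the two algorithms. Section~\ref{sec:bounds} states the
regret bounds, and Section~\ref{sec:concl} closes the paper. The proofs are in
Appendix~\ref{app:proofs}.

\textbf{Notation.}
Let $[n]=\{1,\ldots,n\}$, and let $\Delta_n$ be the probability simplex, with
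vertices $\e_1,\ldots,\e_n$. For a vector or matrix, $|\cdot|_1$ is the sum and
$|\cdot|_\infty$ the maximum of the absolute values of its entries; these are
$\|\cdot\|_{\mathrm{vec},1}$ and $\|\cdot\|_{\mathrm{vec},\infty}$ in \citet{ZA24}.
The induced $1$-norm of a matrix $\M$ is $\|\M\|_1$. Applying its definition to each
column of $\A$ gives
\begin{equation}\label{eq:norm}
|\M\A|_1\le\|\M\|_1\,|\A|_1 .
\end{equation}
We write $\mathbf a_j$ for column $j$ of $\A$, $\la\A,\B\ra=\sum_{i,j}A_{i,j}B_{i,j}$,
and $\mathbf 1(\cdot)$ for an indicator. Logarithms are natural.

\section{PRELIMINARIES AND BACKGROUND}\label{sec:prelim}

\textbf{Noisy labels.}
Let $(X,Y)$ have distribution $D$ on $\X\times[n]$, where $n\ge2$. The learner sees
a corrupted label $\widetilde Y$ in place of $Y$.

\begin{defn}[CCN model]
There is an invertible column stochastic matrix $\T$ such that
$\Pr(\widetilde Y=i\mid Y=j,X)=T_{i,j}$ for all $i,j\in[n]$.
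\end{defn}

Thus the conditional distributions $\seta(x)$ of $Y$ and $\widetilde\seta(x)$ of
$\widetilde Y$ given $X=x$ satisfy $\widetilde\seta(x)=\T\seta(x)$. The training
sample consists of $m=2N$ independent copies of $(X,\widetilde Y)$, split into halves
$\tS_1$ and $\tS_2$. A class probability estimation (CPE) learner turns $\tS_1$ into
an estimate $\q:\X\to\Delta_n$ of $\widetilde\seta$. The learner also has an
invertible estimate $\hT$ of $\T$, and we put $\M=\hT^{-1}$. Known noise is the case
$\hT=\T$.

\textbf{Performance measures.}
A randomized classifier is a measurable map $h:\X\to\Delta_n$. We identify the
deterministic prediction $j$ with $\e_j$.

\begin{defn}[Confusion matrices]
The clean confusion matrix of $h$ and its empirical noisy confusion matrix are
\[
\C[h]=\E\big[\seta(X)h(X)^\top\big],\qquad
\hC[h]=\frac1N\sum_{(x,\tilde y)\in\tS_2}\e_{\tilde y}\,h(x)^\top .
\]
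The feasible set is $\cC_D=\{\C[h]: h:\X\to\Delta_n\}$.
\end{defn}

Both matrices are linear in $h$ and have nonnegative entries summing to $1$. Hence
$\cC_D$ is convex and has $|\cdot|_1$-diameter at most $2$. For fixed $h$, we have
$\E\,\hC[h]=\T\C[h]$.

\textbf{Learning goal.}
Given a performance measure $\psi$, the learner seeks a classifier $h$ for which
$\psi(\C[h])$ is close to $\psi^*=\inf_{\Z\in\cC_D}\psi(\Z)$.

\section{MONOTONIC CONVEX PERFORMANCE MEASURES}\label{sec:convex}

The first bound of \citet{ZA24} concerns monotonic convex measures that are Lipschitz
and smooth. Monotonicity plays no part in our proof, so we retain only the other
hypotheses.

\begin{defn}[Smooth convex measure]\label{def:convex}
A differentiable $\psi:\R^{n\times n}\to\R_+$ is \emph{smooth convex} with constants
$L,\beta$ if it is convex on $\cC_D$, and $L$-Lipschitz and $\beta$-smooth for
$|\cdot|_1$. The last two conditions mean that, for all $\Z,\Z'$,
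\[
|\nabla\psi(\Z)|_\infty\le L,\qquad
|\nabla\psi(\Z)-\nabla\psi(\Z')|_\infty\le\beta|\Z-\Z'|_1 .
\]
\end{defn}

\textbf{The two noise-corrected operations.}
For $\W\in\R^{n\times n}$, define the plug-in classifier
\[
g_\W(x)=\argmin_{j\in[n]}\ \q(x)^\top\mathbf w_j .
\]
Ties are broken in a fixed order, which we take to favor the smallest index. Both
algorithms are built from the following operations.
\begin{itemize}
\item \textbf{OP1:} Given a loss matrix $\bL$, return $g_{\M^\top\bL}$. At each $x$,
this classifier minimizes $(\M\q(x))^\top\bL\e_j$ over $j$.
\item \textbf{OP2:} Given a classifier $h$, estimate $\C[h]$ by $\M\hC[h]$.
\end{itemize}
Both run for $K\ge1$ steps from an arbitrary classifier $h^0$, chosen without looking
at $\tS_2$. Algorithm~\ref{alg:fw} is NCFW. Its original description also updates a
running matrix, which equals $\hC[h^t]$ by linearity.

\begin{algorithm}[ht]
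\caption{\textsc{NCFW} \citep{ZA24}}\label{alg:fw}
\begin{algorithmic}[1]
\FOR{$t=1$ to $K$}
\STATE $\bL^t=\nabla\psi(\M\hC[h^{t-1}])$ and $g^t=g_{\M^\top\bL^t}$
\STATE $h^t=(1-a_t)h^{t-1}+a_tg^t$, where $a_t=2/(t+1)$
\ENDFOR
\STATE \textbf{Output:} $h^K$
\end{algorithmic}
\end{algorithm}

\section{RATIO-OF-LINEAR PERFORMANCE MEASURES}\label{sec:ratio}

\begin{defn}[Ratio-of-linear measure]\label{def:ratio}
A measure $\psi(\Z)=\la\A,\Z\ra/\la\B,\Z\ra$ is \emph{ratio-of-linear} with constant
$b>0$ if $\la\B,\Z\ra\ge b$ and $0\le\psi(\Z)\le1$ for all $\Z\in\cC_D$.
\end{defn}

Algorithm~\ref{alg:bs} is NCBS. If a denominator in its test vanishes, either branch
may be taken.

\begin{algorithm}[ht]
\caption{\textsc{NCBS} \citep{ZA24}}\label{alg:bs}
\begin{algorithmic}[1]
\STATE $[\alpha_0,\omega_0]=[0,1]$
\FOR{$t=1$ to $K$}
\STATE $\gamma_t=(\alpha_{t-1}+\omega_{t-1})/2$, \ $\bL^t=\A-\gamma_t\B$, \
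$g^t=g_{\M^\top\bL^t}$
\STATE \textbf{if} $\psi(\M\hC[g^t])\le\gamma_t$ \textbf{then}
$[\alpha_t,\omega_t]=[\alpha_{t-1},\gamma_t]$ and $h^t=g^t$ \hfill(the test passes)
\STATE \textbf{else} $[\alpha_t,\omega_t]=[\gamma_t,\omega_{t-1}]$ and
$h^t=h^{t-1}$ \hfill(the test fails)
\ENDFOR
\STATE \textbf{Output:} $h^K$
\end{algorithmic}
\end{algorithm}

\textbf{The range of $\psi$.}
In \citet{ZA24}, the normalization $\psi\le1$ is implicit in the initial interval
$[0,1]$. Their bound is false if it is simply dropped. For example, take $n=2$, no
noise, $\q=\seta$, $B_{i,j}=1$, $A_{i,j}=j+1$ and $h^0\equiv2$. Then every test fails,
and the output has $\psi(\C[h^K])=3$ for all $m$ and $K$, whereas $\psi^*=2$. The
normalization can always be achieved by rescaling $\A$.

\section{CONSISTENCY AND REGRET BOUNDS}\label{sec:bounds}

\begin{defn}[$\psi$-regret]
The regret of a classifier $h$ is $\regret[h]=\psi(\C[h])-\psi^*$.
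\end{defn}

Fix $\delta\in(0,1]$. The noise level, the error in the noise matrix, the CPE error
and the sampling error are measured, respectively, by
\begin{gather*}
\kappa=\|\T^{-1}\|_1,\qquad \rho=\|\hT^{-1}-\T^{-1}\|_1,\qquad
\xi=\E_X|\q(X)-\widetilde\seta(X)|_1,\\
u=4\sqrt{\frac{n^2\log(4mn^2)+\log(1/\delta)}{m}} .
\end{gather*}
They enter the bounds only through two combinations, which bound the errors of OP1
and OP2:
\[
\varepsilon=\kappa\xi+\rho,\qquad \zeta=\kappa u+\rho .
\]

\begin{thm}[$\psi$-regret of NCFW]\label{thm:fw}
Let $\psi$ be as in Definition~\ref{def:convex}. With probability at least
$1-\delta$, for every invertible $\hT$ and every $K\ge1$, Algorithm~\ref{alg:fw}
satisfies
\[
\regret[h^K]\le2L\varepsilon+2\beta\zeta+\frac{8\beta}{K+2}.
\]
\end{thm}

\begin{thm}[$\psi$-regret of NCBS]\label{thm:bs}
Let $\psi$ be as in Definition~\ref{def:ratio}, and let
$\lambda=(|\A|_\infty+|\B|_\infty)/b$. With probability at least $1-\delta$, for every
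invertible $\hT$ and every $K\ge1$, Algorithm~\ref{alg:bs} satisfies
\[
\regret[h^K]\le2\lambda(\varepsilon+\zeta)+2^{-K}.
\]
\end{thm}

Both algorithms are therefore consistent as $m,K\to\infty$, provided that $\xi$ and
$\rho$ tend to zero in probability.

\textbf{Recovering the original bounds.}
The two theorems imply the earlier ones term by term.

\begin{cor}[Theorems 14--17 of \citealp{ZA24}]\label{cor:original}
Let $C=4$, $\tau=(|\A|_1+|\B|_1)/b$, and
$R=\sqrt{(n^2\log(n)\log(m)+\log(n^2/\delta))/m}$. In the settings of
Theorems~\ref{thm:fw} and~\ref{thm:bs}, respectively, with probability at least
$1-\delta$,
\begin{align*}
\regret[h^K]&\le4L\kappa\xi+\frac{8\beta}{K+2}+4\sqrt2\,\beta n^3C\kappa R
 +(4L+4\beta n^2)\rho,\\
\regret[h^K]&\le2\tau\kappa\xi+2^{-K}+2\sqrt2\,\tau nC\kappa R+4\tau\rho .
\end{align*}
The bounds for a known noise matrix are the case $\rho=0$.
\end{cor}

\textbf{Role of the norm.}
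The earlier proof bounds the sampling error entry by entry. It pays a factor $n$ to
apply $\T^{-1}$, and a factor $n^2$ to return to the norm in which $\psi$ is smooth.
We bound the sampling error in $|\cdot|_1$ from the start. This multiplies the number
of functions to be counted by $2^{n^2}$, which is less than the bound $(mn^2)^{n^2}$
on the number of labelings. By Eq.~\eqref{eq:norm}, no conversion is needed afterwards,
and class probabilities and confusion matrices obey the same noise inequality.

\section{CONCLUSION}\label{sec:concl}

We have given a self-contained proof of the regret bounds for NCFW and NCBS, with
known or estimated noise and with better dependence on the number of classes. The
random sample is handled by one lemma, and the label noise by one inequality. What
remains for each algorithm is a short deterministic calculation.

\appendix
\section{Proofs}\label{app:proofs}

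We condition on $\tS_1$ and $h^0$. This fixes $\q$ and the class
$\cH=\{g_\W:\W\in\R^{n\times n}\}\cup\{h^0\}$. Whatever $\hT$ is, every classifier
formed by either algorithm is a convex combination of members of $\cH$.

\subsection{Guarantees for OP1 and OP2}

\begin{lem}[Sampling error]\label{lem:sample}
With probability at least $1-\delta$,\footnote{The suprema here and in the proof are
measurable, since rational $\W$ suffice. Add $j/k$ to the entries of column $j$ of
$\W$, and round to rationals within $k^{-2}$. The resulting classifiers converge
pointwise to $g_\W$ as $k\to\infty$.}
\[
U:=\sup_{h\in\cH}\big|\hC[h]-\T\C[h]\big|_1\le u .
\]
\end{lem}

\begin{proof}
\emph{Counting.} Fix any points $x_1,\ldots,x_m$ and a labeling $y_i=g_\W(x_i)$. The
constraints
\[
\q(x_i)^\top(\mathbf v_j-\mathbf v_{y_i})\ge\mathbf 1(j<y_i),\qquad i\in[m],\ j\in[n],
\]
define a closed polyhedron of matrices $\V$. It contains a positive multiple of $\W$,
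and each of its points induces the same labeling. Let $\V^*$ be its point of least
Euclidean norm, and consider the affine space on which the constraints tight at $\V^*$
hold with equality. The other constraints hold near $\V^*$, so $\V^*$ is a local
minimizer of the norm on this space, and hence the unique global one. The space is
cut out by $n^2$ of its equations, allowing repeats, and each equation is named by a
triple $(i,y_i,j)$. These triples determine $\V^*$ and thus the labeling. So there are
at most $(mn^2)^{n^2}$ labelings.

\emph{Concentration.} Write $\tS_2=(z_1,\ldots,z_N)$. Since
$|\Z|_1=\max_{\bS\in\{\pm1\}^{n\times n}}\la\bS,\Z\ra$, we have
$NU=\sup_f\sum_i(f(z_i)-\E f)$, where $f$ ranges over the functions
\[
f(x,\tilde y)=\e_{\tilde y}^\top\bS\,h(x)\in[-1,1],\qquad
\bS\in\{\pm1\}^{n\times n},\ h\in\cH .
\]
On any $m$ points, these have at most
$2^{n^2}\big((mn^2)^{n^2}+1\big)\le J:=(4mn^2)^{n^2}$ restrictions. Let
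$(z_i')$ be an independent copy of $\tS_2$, and let $\sigma_i$ be independent uniform
signs. For $s>0$,
\[
\E\,e^{sNU}\le\E\sup_f e^{s\sum_i(f(z_i)-f(z_i'))}
=\E\sup_f e^{s\sum_i\sigma_i(f(z_i)-f(z_i'))}
\le J(\cosh2s)^N\le Je^{ms^2}.
\]
The first step is Jensen's inequality. The second holds because swapping $z_i$ and
$z_i'$ preserves the joint distribution. For the third, fix the $m$ points, bound the
supremum by the sum over the restrictions, and average over the signs. The last uses
$\cosh x\le e^{x^2/2}$. Markov's inequality with $s=u/4$ now gives
$\Pr(U>u)\le Je^{-mu^2/16}=\delta$.
\end{proof}

From here on we assume $U\le u$. The rest of the argument is deterministic.

\begin{lem}[Accuracy of the two operations]\label{lem:ops}
For every invertible $\hT$:
\begin{enumerate}
\item[(a)] $\la\bL,\C[g_{\M^\top\bL}]-\Z\ra\le2|\bL|_\infty\,\varepsilon$ for all
$\bL\in\R^{n\times n}$ and $\Z\in\cC_D$.
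\item[(b)] $|\M\hC[h]-\C[h]|_1\le\zeta$ for all $h$ in the convex hull of $\cH$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\bP,\bQ$ be two vectors or two matrices, with $|\bP|_1=1$. The identity
$\M\bP-\bQ=\T^{-1}(\bP-\T\bQ)+(\M-\T^{-1})\bP$ and Eq.~\eqref{eq:norm} give
\begin{equation}\label{eq:noise}
|\M\bP-\bQ|_1\le\kappa\,|\bP-\T\bQ|_1+\rho .
\end{equation}
Taking $(\bP,\bQ)=(\hC[h],\C[h])$ proves (b) on $\cH$, and the triangle inequality
extends it to the convex hull.

Taking $(\bP,\bQ)=(\q(x),\seta(x))$ gives $\E_X|\M\q-\seta|_1\le\varepsilon$. Let
$g=g_{\M^\top\bL}$ and $\Z=\C[h]$. By the definition of $g$, we have
$(\M\q)^\top\bL(g-h)\le0$ at every $x$. Hence
\[
\la\bL,\C[g]-\Z\ra=\E_X\big[\seta^\top\bL(g-h)\big]
\le\E_X\big[(\seta-\M\q)^\top\bL(g-h)\big]\le2|\bL|_\infty\,\varepsilon .
\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:bounds}}

\begin{proof}[Proof of Theorem~\ref{thm:fw}]
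Fix $\Z\in\cC_D$. Put $\C_t=\C[h^t]$, $\G_t=\C[g^t]$ and
$\theta=2L\varepsilon+2\beta\zeta$. By Lemma~\ref{lem:ops}(b),
$|\nabla\psi(\C_{t-1})-\bL^t|_\infty\le\beta\zeta$. Since $|\G_t-\Z|_1\le2$,
Lemma~\ref{lem:ops}(a) then gives
\[
\la\nabla\psi(\C_{t-1}),\G_t-\Z\ra\le\theta .
\]
Integrating the gradient along the segment from $\C_{t-1}$ to $\C_t$ shows that the
error of linear approximation is at most
$\frac\beta2|\C_t-\C_{t-1}|_1^2\le2\beta a_t^2$. Therefore
\begin{align*}
\psi(\C_t)
&\le\psi(\C_{t-1})+a_t\la\nabla\psi(\C_{t-1}),\G_t-\C_{t-1}\ra+2\beta a_t^2\\
&\le\psi(\C_{t-1})+a_t\big(\theta+\psi(\Z)-\psi(\C_{t-1})\big)+2\beta a_t^2 ,
\end{align*}
where the second line uses convexity between $\C_{t-1}$ and $\Z$. So
$r_t=\psi(\C_t)-\psi(\Z)-\theta$ satisfies $r_t\le(1-a_t)r_{t-1}+2\beta a_t^2$.
Multiplying by $t(t+1)$ gives, for $1\le t\le K$,
\[
t(t+1)\,r_t-(t-1)t\,r_{t-1}\le8\beta\,\frac{t}{t+1}\le8\beta\,\frac{K+1}{K+2}.
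\]
Summing over $t$ yields $r_K\le8\beta/(K+2)$. Now take the supremum over $\Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bs}]
The regret is at most $1$, so we may assume $\lambda\zeta<1$. Both $|\B|_\infty$ and
$|\bL^t|_\infty$ are at most $\lambda b$. By Lemma~\ref{lem:ops}(b),
$\la\B,\M\hC[g^t]\ra\ge b-\lambda b\zeta>0$. Thus test $t$ passes exactly when
$\la\bL^t,\M\hC[g^t]\ra\le0$. Moreover, for $\Z\in\cC_D$,
\[
\psi(\Z)-\gamma_t=\frac{\la\bL^t,\Z\ra}{\la\B,\Z\ra},\qquad\la\B,\Z\ra\ge b .
\]
If the test passes, Lemma~\ref{lem:ops}(b) gives
$\la\bL^t,\C[g^t]\ra\le\lambda b\zeta$, so $\psi(\C[g^t])\le\gamma_t+\lambda\zeta$.
If it fails, parts (a) and (b) give, for every $\Z\in\cC_D$,
\[
\la\bL^t,\Z\ra\ge\la\bL^t,\C[g^t]\ra-2\lambda b\varepsilon
\ge-\lambda b(\zeta+2\varepsilon),
\]
so $\psi^*\ge\gamma_t-\lambda(\zeta+2\varepsilon)$. Applying these conclusions to the
last passed test and the last failed test gives
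\[
\psi(\C[h^K])\le\omega_K+\lambda\zeta,\qquad
\psi^*\ge\alpha_K-\lambda(\zeta+2\varepsilon).
\]
If no test passed, the first inequality holds because $\omega_K=1$. If none failed,
the second holds because $\alpha_K=0$. Subtract, and use $\omega_K-\alpha_K=2^{-K}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Since $m,n\ge2$, each of $\log2$, $\log m$ and $\log n$ is at most
$\log(n)\log(m)/\log2$. As $5/\log 2<8$, this gives $\log(4mn^2)\le8\log(n)\log(m)$,
and so $2u\le16\sqrt2\,R$. With $C=4$, the last quantity is at most both
$2\sqrt2\,nCR$ and $4\sqrt2\,n^3CR$. Substitute $\varepsilon=\kappa\xi+\rho$ and
$\zeta=\kappa u+\rho$ into Theorems~\ref{thm:fw} and~\ref{thm:bs}, and use
$\lambda\le\tau$.
\end{proof}

\end{document}
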